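# RANDOMIZATION REDUCES THE NUMBER OF BUNDLE SUBPROBLEMS NEEDED FOR LINEARLY CONSTRAINED CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel (1984) minimizes a large linear program plus a convex function $f$ of $N$ variables by repeatedly calling a solver, with $f$ replaced by at most $N+2$ cuts and a Euclidean proximal term. We ask how many calls are needed when $f$ is known and the linear program is accessible only through the solver. For an explicit quadratic $f$, large $N$ and accuracy $\varepsilon\le N^{-C}$, every deterministic method with $N+2$ cuts per call needs $\Omega(\sqrt N\ln(1/\varepsilon)/\ln^2N)$ calls in the worst case. Up to logarithms, the factor $\sqrt N$ in this bound becomes $N$, which is optimal, for $N/2$ cuts, and $N^{1/3}$ for any polynomial number of cuts. In contrast, $N+1$ random cuts per call give $O(\ln(N/\varepsilon))$ calls for quadratic $f$ and $O(\sqrt N\ln(N/\varepsilon))$ calls for Lipschitz $f$, up to a factor logarithmic in $N$, $\ln(1/\varepsilon)$ and the inverse failure probability.

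**AMS subject classification.** Primary: 90C25. Secondary: 90C60, 65K05.

**Key words:** Bundle methods, linear constraints, oracle complexity, lower bounds, randomized algorithms

## 1. Introduction

We study the cost of solving

$$\text{minimize } \langle c,y\rangle+f(x)\quad\text{over}\quad S=\{(y,x)\in R^M\times R^N: Ay+Bx\le b\}. \tag{1.1}$$

Here $S$ is nonempty and bounded, $|x|\le1$ on $S$, and $f$ is convex and 1-Lipschitz on the unit ball. Let $\varphi(x)=\min\{\langle c,y\rangle:(y,x)\in S\}$, with value $+\infty$ if no such $y$ exists. Put $F=\varphi+f$ and $F^*=\min F$. An *$\varepsilon$-solution* is a point $x$ with $F(x)\le F^*+\varepsilon$.

Kiwiel [K1] proposed leaving the large linear part of (1.1) to existing software. Each iteration of his method solves a subproblem

$$\text{minimize } \varphi(x)+q(x),\qquad q(x)=\max_{1\le j\le K}\{a_j+\langle g^j,x\rangle\}+\frac\rho2|x-\bar x|^2, \tag{1.2}$$

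with $K\le N+2$ cuts and weight $\rho=1$. When $M$ is large, this is the expensive step. We ask how far the number of these steps can be reduced without changing their form.

We therefore consider all methods that know $f$, may compute without restriction, and learn about $(c,A,B,b)$ only through *calls* (1.2). The cuts, the centre $\bar x$ and the weight $\rho\ge0$ may be chosen freely at each call. The *answer* is any triple $(x,\varphi(x),g)$ with

$$g\in\partial\varphi(x),\qquad -g\in\partial q(x),$$

as supplied by a primal-dual solution of (1.2). A method must work whichever valid answers it receives.

Our lower bound is expressed through

$$\tau=\max\Big\{N-K,\ \frac{N}{\sqrt N+|K-N|},\ \Big(\frac N{\ln 2K}\Big)^{1/3}\Big\}. \tag{1.3}$$

For $\tau\ge C$ and $\varepsilon\le N^{-C}$, where $C$ is an absolute constant, every deterministic method needs $\Omega(\tau\ln(1/\varepsilon)/\ln^2\tau)$ calls on some problem with a fixed quadratic $f$ (Theorem 4.5). At Kiwiel's bundle size $\tau$ is of order $\sqrt N$. If the bundle is smaller by a constant factor, $\tau$ is of order $N$, and the bound is optimal up to $\ln^2N$.

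A randomized method does much better, using only $N+1$ cuts and $\rho=0$. For quadratic $f$, of any conditioning, its number of calls is polylogarithmic (Theorem 3.5). For general $f$ it is $\sqrt N$ times larger (Theorem 3.6). Thus at accuracy $N^{-C}$, quadratic problems take $O(\ln^2N)$ randomized calls but $\Omega(\sqrt N/\ln N)$ deterministic calls with $N+2$ cuts.

The closest earlier results are as follows. The report [K1] proves convergence without a rate, and $O(\varepsilon^{-3})$ estimates for proximal bundle methods appear in [K2], [DG1]. Cutting-plane methods applied to the dual need $O(N\ln(1/\varepsilon))$ calls [NY1], [NOR1]. We know of no earlier high-accuracy bound for (1.2) that is sublinear in $N$. Proximal path-following [TKC1] with a universal barrier [NN1] needs $O(\sqrt N\ln(N/\varepsilon))$ subproblems, but these contain general quadratic terms. Such terms can be approximated by linear constraints with extra variables [BN1], which (1.2) does not have either. Lower bounds are known for linear optimization oracles [L1], Euclidean proximal oracles [WS1] and weak proximal oracles [G1]. They do not cover calls with many cuts. The advantage of randomization in [WS1] comes from a large number of summands, whereas here there are two and one is known.

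Section 2 states the randomized method and Section 3 analyzes it. Section 4 proves the lower bound and can be read independently. Section 5 lists what remains open.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and vector inequalities hold componentwise. The dual of a cone $\mathcal K$ is $\mathcal K^*=\{\eta:\langle\eta,z\rangle\ge0\text{ for all }z\in\mathcal K\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. The Method

The basic task is to approach the solution $x^*$ of

$$\text{minimize } \Phi(x)+\tfrac12|x|^2. \tag{2.1}$$

Here $\Phi$ is obtained from $\varphi$ by an invertible linear change of variables, a positive scaling and the addition of an affine function. These operations preserve the form of calls with $\rho=0$, so we may make such calls on $\Phi$.

Let $v^0,\dots,v^N$ be the vertices of a regular simplex, with $|v^j|^2=N$ and $\langle v^i,v^j\rangle=-1$ for $i\ne j$. Then $\sum_jv^j=0$ and $\sum_jv^j(v^j)^T=(N+1)I$. Define

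$$h(z)=\max_j\langle v^j,z\rangle,\qquad \|z\|=\frac1{N+1}\sum_j|\langle v^j,z\rangle| .$$

The simplex has inradius $1/\sqrt N$, and the numbers $\langle v^j,z\rangle$ sum to zero. Hence

$$\frac{|z|}{\sqrt N}\le h(z)\le\sqrt N|z|,\qquad \|z\|\le2h(z),\qquad \|\eta\|\le2\ \text{ for }\eta\in\operatorname{conv}\{v^j\}. \tag{2.2}$$

We use the calls

$$q_\alpha(x)=\langle\bar x,x\rangle+\alpha h(x-\bar x),\qquad\alpha>0 .$$

Up to a constant, $q_\alpha$ is the maximum of the linearizations of $|x|^2/2$ at the $N+1$ points $\bar x+\alpha v^j$. Below, $C_0\ge1$ is the absolute constant of Lemma 3.1.

**Algorithm 2.1.**

*Step 0 (Initialization).* The data are a centre $\bar x$, a radius $R>0$ with $|\bar x-x^*|\le R$, and $\lambda\ge1$. Put $s=R/(16C_0\lambda)$ and $m=4\lceil(R/s)^2\rceil$.

*Step 1 (Rotation).* Rotate the simplex by a new, independent, uniformly distributed orthogonal matrix.

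*Step 2 (Flat cuts).* Call $q_\alpha$ with $\alpha=R/(4\lambda)$. From the returned point $x$ form $\xi=x-\bar x$.

*Step 3 (Steep cuts).* Call $q_{\alpha'}$ with $\alpha'=2\lambda R$. From the returned subgradient $g$ form $\eta=-(g+\bar x)/\alpha'$.

*Step 4 (Centre updating).* If $0<|\xi|\le2C_0h(\xi)$, add $s\xi/|\xi|$ to $\bar x$. Otherwise, if $0<|\eta|\le2C_0$, add $s\eta/|\eta|$ to $\bar x$.

*Step 5 (Stopping criterion).* After $m$ iterations return $\bar x$. Until then, go to Step 1.

Either call alone may be useless, because a simplex approximates a ball only within a factor $N$. However, $\xi$ and $\eta$ will lie in mutually dual cones that do not depend on the current rotation. One of these cones is small enough to avoid the bad directions of a random simplex.

## 3. Convergence

The first lemma is a form of the Kashin–Gordon phenomenon [K3], [G2], combined with the complementarity of dual cones used in [ALMT1]. We include the standard argument.

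**Lemma 3.1.** There is an absolute constant $C_0\ge1$ with the following property. For each closed convex cone $\mathcal K\subset R^N$, with probability at least $1/2$ over the rotation, $|z|\le C_0\|z\|$ holds throughout $\mathcal K$ or throughout $\mathcal K^*$.

*Proof.* Since $|z|\le\sqrt{N+1}\,\|z\|$, we may assume that $N$ is large. Let $u$ be uniform on the unit sphere. By Moreau's decomposition, the projection $\Pi$ on one of the two cones satisfies $\mathbb E|\Pi u|^2\le1/2$. Concentration on the sphere gives $\Pr(|\Pi u|>0.8)\le2e^{-c_1N}$ for an absolute $c_1>0$.

The map $Jz=(\langle v^j,z\rangle/\sqrt{N+1})_j$ is an isometry into $R^{N+1}$. Let $k=\lceil\delta(N+1)\rceil$. The vectors of the unit ball of $R^{N+1}$ with at most $k$ nonzero entries have a $0.05$-net of size at most $(41e/\delta)^k$. For each net point $w$, the vector $J^Tw$ has a rotation-invariant distribution and norm at most 1. So for a small absolute $\delta$ and large $N$, with probability at least $1/2$ all net points satisfy $|\Pi J^Tw|\le0.8$.

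Suppose that this holds and that the cone contains a unit vector $z$ with $\|z\|\le0.05\sqrt\delta$. Deleting all but the $k$ entries of $Jz$ that are largest in absolute value changes it by at most $\sqrt{(N+1)/k}\,\|z\|\le0.05$. Hence $|z-J^Tw|\le0.1$ for some net point. Then $|\Pi J^Tw|\ge0.9$, a contradiction. ∎

We next show that the two calls bracket the optimal value.

**Lemma 3.2.** Consider an iteration with $d=|\bar x-x^*|\in[R/2,R]$ and

$$|\langle v^j,x^*-\bar x\rangle|\le\lambda d\quad\text{for all }j. \tag{3.1}$$

(i) If Step 4 moves the centre, then $d^2$ decreases by at least $s^2$.

(ii) There is a cone $\mathcal K$, depending only on $\Phi$ and $\bar x$, such that the event of Lemma 3.1 forces a move.

*Proof.* Replacing $\Phi$ by $\Phi(\bar x+\cdot)+\langle\bar x,\cdot\rangle$, assume $\bar x=0$. Put $V=\Phi(x^*)+d^2/2$. Since $-x^*\in\partial\Phi(x^*)$,

$$\Phi(z)\ge V+d^2/2-\langle x^*,z\rangle\quad\text{for all }z. \tag{3.2}$$

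By (3.1), $\alpha h(x^*)\le d^2/2$. Comparing $\xi$ with $x^*$ and then using (3.2) gives

$$\Phi(\xi)+\alpha h(\xi)\le V,\qquad \langle x^*,\xi\rangle\ge\alpha h(\xi)+d^2/2. \tag{3.3}$$

Next, $\langle x^*,z\rangle\le\lambda d\|z\|\le\alpha'h(z)$ for all $z$. So by (3.2) the optimal value of the second call is at least $V+d^2/2$. At its solution $x'$ we have $\eta\in\partial h(x')$, whence $\eta\in\operatorname{conv}\{v^j\}$ and $\langle\eta,x'\rangle=h(x')$. The subgradient inequality at $x'$, and its special case $z=x^*$, now give

$$\Phi(z)\ge V+d^2/2-\alpha'\langle\eta,z\rangle\ \text{ for all }z,\qquad \alpha'\langle\eta,x^*\rangle\ge d^2. \tag{3.4}$$

By (3.3) and (3.4), $\xi$ and $\eta$ are nonzero, and any unit direction $e$ accepted in Step 4 satisfies $\langle e,x^*\rangle\ge s$. This proves (i).

Let $\mathcal K$ be the closed convex cone generated by $\{z:\Phi(z)\le V\}$. Then $\xi\in\mathcal K$ by (3.3), and $\eta\in\mathcal K^*$ by (3.4). Assertion (ii) follows from (2.2). ∎

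**Lemma 3.3.** Algorithm 2.1 makes $O(\lambda^2)$ calls. Except with probability $O(Ne^{-\lambda^2/4})$, it returns a point within $3R/4$ of $x^*$.

*Proof.* Given the past, (3.1) fails with probability at most $2(N+1)e^{-\lambda^2/2}$, and the event of Lemma 3.1 for the current cone has probability at least $1/2$. By Hoeffding's inequality, except with probability $2m(N+1)e^{-\lambda^2/2}+e^{-m/8}$, relation (3.1) always holds and that event occurs at least $m/4$ times.

In this case Lemma 3.2 shows that $d$ falls below $R/2$ at some time, since $ms^2/4\ge R^2$. Afterwards $d\le R/2+s\le3R/4$, because $d$ cannot increase while it lies in $[R/2,R]$. ∎

The centres need not be feasible. One more call repairs this.

**Lemma 3.4.** If $|\bar x-x^*|\le\delta$, then the call $q_\alpha$ with $\alpha=2\sqrt N\delta$ returns a point that solves (2.1) to within $4N^2\delta^2$.

*Proof.* Again let $\bar x=0$. By (2.2), the returned point satisfies $\Phi(x)+2\delta|x|\le\Phi(x^*)+2N\delta^2$. By (3.2), $\Phi(x)\ge\Phi(x^*)-\delta|x|$. Thus $|x|\le2N\delta$, and the error is at most $2N\delta^2+2N^2\delta^2$. ∎

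For $\varepsilon,\beta\in(0,1)$ put $\ell=\ln(3N/\varepsilon)$ and $\Lambda=\ln(3N\ell/\beta)$.

**Theorem 3.5.** If $f$ is quadratic, then $O(\Lambda\ell)$ calls with $K=N+1$ and $\rho=0$ yield an $\varepsilon$-solution of (1.1) with probability at least $1-\beta$.

*Proof.* The Hessian $Q$ of $f$ has norm at most 1. Adding $\varepsilon|x|^2/2$ changes the objective by at most $\varepsilon/2$ on $S$. In the variables $(Q+\varepsilon I)^{1/2}x$ the problem then has the form (2.1), with $|x^*|\le2$. Run Algorithm 2.1 $O(\ell)$ times, with radii $2(3/4)^i$ and with $\lambda^2$ a large multiple of $\Lambda$. Then apply Lemma 3.4 with $\delta=\sqrt\varepsilon/(3N)$. ∎

For general $f$ we combine Algorithm 2.1 with proximal path-following, in the spirit of [TKC1]. We need two published facts.

First, let $\mathcal D\subset R^\nu$ be a convex body, let $Z$ be uniform on $\mathcal D$, and put $\mathcal L(\zeta)=\ln\mathbb Ee^{\langle\zeta,Z\rangle}$. Then $\mathcal L$ is self-concordant and $|\zeta|_\zeta\le\sqrt\nu$, where $|\cdot|_\zeta$ is the norm defined by $\nabla^2\mathcal L(\zeta)$ [BE1], [C1].

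Second, for a self-concordant function $\mathcal L$ and $a=|\zeta'-\zeta|_\zeta$, one has

$$\langle\nabla\mathcal L(\zeta')-\nabla\mathcal L(\zeta),\zeta'-\zeta\rangle\ge a^2/(1+a).$$

If $a<1$, the local norms at $\zeta$ and $\zeta'$ differ by a factor of at most $1/(1-a)$ [N1, Section 4.1]. By integration, in the dual local norm at $\zeta$ the gradient then changes by at most $a/(1-a)$ and differs from its linearization by at most $a^2/(1-a)$.

**Theorem 3.6.** For every $f$ in (1.1), $O(\sqrt N\Lambda\ell)$ calls with $K=N+1$ and $\rho=0$ yield an $\varepsilon$-solution with probability at least $1-\beta$.

*Proof.* (i) Assume $f(0)=0$. For $|u|\le1$ and $|x|\le1$ we have

$$f^\circ(u):=\max_{|z|\le1}\{\langle u,z\rangle-f(z)\}\in[0,2],\qquad f(x)=\max_{|u|\le1}\{\langle u,x\rangle-f^\circ(u)\}. \tag{3.5}$$

Take $\nu=N+1$, $\mathcal D=\{(u,w):|u|\le1,\ f^\circ(u)\le w\le3\}$ and $\psi_t(x)=\mathcal L(tx,-t)$. The function $\langle u,x\rangle-w$ varies by at most 5 on $\mathcal D$. Shrinking $\mathcal D$ by the factor $1/t$ about a maximizer gives

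$$tf(x)-5-\nu\ln t\le\psi_t(x)\le tf(x)\qquad(|x|\le1,\ t\ge1). \tag{3.6}$$

Let $x(t)$ minimize $t\varphi+\psi_t$, and let $|\cdot|_{t,x}$ be the local norm of $\psi_t$ at $x$. We maintain

$$|\bar x-x(t)|_{t,\bar x}\le0.1. \tag{3.7}$$

Since $\nabla^2\mathcal L$ is a covariance matrix, $|v|_{t,x}\le t|v|$. So (3.7) holds for $t=0.1$ and $\bar x=0$.

(ii) Replace $\psi_t$ by its second-order expansion at $\bar x$. The resulting problem has the form (2.1) in the norm $|\cdot|_{t,\bar x}$. By strong convexity and the gradient estimate above, its solution $x^+$ lies within $0.1^2/0.9$ of $x(t)$, and so within $0.112$ of $\bar x$. Nine successful runs of Algorithm 2.1 give a point $\bar x'$ with $|\bar x'-x(t)|_{t,\bar x}\le0.02$.

(iii) Put $t'=t(1+0.01/\sqrt\nu)$ and

$$\zeta=t(x(t),-1),\qquad\zeta'=t'(x(t'),-1),\qquad\zeta''=t'(x(t),-1).$$

Monotonicity of $\partial\varphi$ gives $\langle\nabla\mathcal L(\zeta')-\nabla\mathcal L(\zeta),\zeta'-\zeta''\rangle\le0$. Also $|\zeta-\zeta''|_{\zeta''}\le0.01$. Hence $a=|\zeta'-\zeta''|_{\zeta''}=|x(t')-x(t)|_{t',x(t)}$ satisfies

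$$\frac{a^2}{1+a}\le\langle\nabla\mathcal L(\zeta)-\nabla\mathcal L(\zeta''),\zeta'-\zeta''\rangle\le\frac a{99},$$

so $a\le0.011$. Comparison of local norms gives $|\bar x'-x(t)|_{t',x(t)}\le0.023$. Therefore $|\bar x'-x(t')|_{t',\bar x'}\le0.035$, and (3.7) is restored.

(iv) After $O(\sqrt N\ell)$ such steps, $t\ge(10\nu/\varepsilon)^2$. Approach $x^+$ to within $0.01/N$ by $O(\ell)$ further runs, and apply Lemma 3.4. The resulting feasible point $x$ solves the quadratic model to within $0.0004$, so it lies within $0.15$ of $\bar x$ in the local norm. On that ball the model differs from $\psi_t$ by less than $0.01$. Thus $x$ minimizes $t\varphi+\psi_t$ to within 1, and (3.6) gives

$$F(x)-F^*\le(6+\nu\ln t)/t\le\varepsilon .$$

If $\lambda^2$ is a large multiple of $\Lambda$, all runs succeed with probability at least $1-\beta$. ∎

## 4. A Lower Bound for Deterministic Methods

We construct $\varphi$ while answering the calls, following the resisting-oracle approach of [NY1]. The difficulty is that parts of $\varphi$ fixed by earlier answers act as extra constraints and extra variables in later subproblems. In the following geometric lemma, the subspace $W$ accounts for them. The proof of its second estimate is a Gaussian width argument of the kind used in [FLM1].

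**Lemma 4.1.** Let $E$ be a Euclidean space of dimension $d\ge1$ and let $G:E\to R^K$ be linear. Let $W\subset R^K$ be a subspace of dimension at most $k$. Let $\Sigma\subset R^K_+$ be a bounded convex set containing a strictly positive vector. Suppose that, for some $r_0>0$ and $\Gamma\ge1$,

(a) $Gv\le\sigma\in\Sigma$ implies $|v|\le\Gamma r_0$;

(b) whenever $|v|\le r_0$, some $\sigma\in\Sigma$ satisfies $\sigma+Gv\in W$.

Then

$$d\le K\le(1+\Gamma)(K-d+k+1),\qquad d\le4(1+\Gamma)^2(k+1)\ln2K. \tag{4.1}$$

*Proof.* Assume $r_0=1$. By (a), $G$ is injective, so $d\le K$.

(i) Rescale the coordinates of $R^K$ so that $\mathbf 1$ maximizes $\prod_j\sigma_j$ on the closure of $\Sigma$. Then $\langle\mathbf 1,\sigma\rangle\le K$ on $\Sigma$. Property (a) also holds for $\sigma=\mathbf 1$, because $\Sigma$ contains a vector above $(1-\delta)\mathbf 1$ for every $\delta>0$.

The nonempty polytope

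$$\{\pi\ge0:\ \pi-\mathbf 1\in GE,\quad \pi-\mathbf 1\perp W+R\mathbf 1\}$$

is defined by at most $K-d+k+1$ equations. So a vertex $\pi$ has at most that many nonzero entries. They sum to $K$, whence $|\pi|^2\ge K^2/(K-d+k+1)$.

Write $\pi=\mathbf 1-Gv$. By (a), $|v|\le\Gamma$. By (b), there is $w\in W$ with $\sigma=w+Gv/\Gamma\in\Sigma$. Since $\langle\mathbf 1,Gv\rangle=0$, we have $\langle\pi,w\rangle=\langle\mathbf 1,w\rangle\le K$. Therefore

$$0\le\langle\pi,\sigma\rangle\le K+(K-|\pi|^2)/\Gamma .$$

This proves the first estimate.

(ii) Let $e\in E$ be a unit vector. By (a) and Lagrange duality, for which the positive vector in $\Sigma$ supplies Slater's condition, there is $\mu\ge0$ with $G^T\mu=e$ and $\langle\mu,\sigma\rangle\le\Gamma$ on $\Sigma$. Express $\mu$ as a convex combination of vertices of the polytope $\{\mu'\ge0:\mu'-\mu\perp W+R\mathbf 1\}$. Each vertex $\mu'$ has at most $k+1$ nonzero entries. For $|v|\le1$ and $\sigma$ as in (b),

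$$\langle\mu',Gv\rangle\le\langle\mu',\sigma+Gv\rangle=\langle\mu,\sigma+Gv\rangle\le\Gamma+1 .$$

Hence $|G^T\mu'|\le\Gamma+1$. It follows that $|z|\le(\Gamma+1)\max_I|\Pi_Iz|$ for all $z\in E$, where $\Pi_I$ runs over the projections on the at most $K^{k+1}$ subspaces spanned by $k+1$ rows of $G$. For standard Gaussian $z$ we have $\mathbb E|z|^2=d$, while

$$\mathbb E\max_I|\Pi_Iz|^2\le4\ln\sum_I\mathbb Ee^{|\Pi_Iz|^2/4}\le4(k+1)\ln2K .\qquad∎$$

From now on let $\tau$ be large, and put

$$n=\lfloor\tau/100\rfloor,\qquad r=\frac1{128n},\qquad\omega=r^2,\qquad\kappa=1000n^3 .$$

Let $E_1$ be spanned by the first $2n$ coordinate vectors, and let $E_2=E_1^\perp$. Let $D$ act as $\kappa I$ on $E_1$ and as $I$ on $E_2$. Until Theorem 4.5 we work on all of $R^N$, in coordinates where $f(x)=|x|^2/2$ and the calls are

$$q(x)=\max_{j\le K}\{a_j+\langle g^j,x\rangle\}+\frac\rho2|Dx|^2 . \tag{4.2}$$

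This class is preserved by translations, dilations, positive scalings and the addition of affine functions.

Let $\mathcal C$ be the class of convex functions that equal $|x|^2/2$ for $|x|\ge1$. They are 1-Lipschitz on the unit ball. On that ball the least member is $L_0(x)=|x|-1/2$ and the greatest is $U_0(x)=1/2$.

We keep a list of *records*, each an affine function or a pair $(x,t)\in R^N\times R$. Let $L$ be the maximum of $L_0$ and the recorded functions. Let $U$ be the greatest convex function with $U\le U_0$ and $U(x)\le t$ for all recorded pairs. The final $\varphi$ will lie between $L$ and $U$.

We also keep a tentative solution $p$. Write $l_p(x)=|p|^2/2-\langle p,x\rangle$ for the linearization of $-f$ at $p$. After $i\le n$ *moves* there will be at most $2i$ records, and

$$L\le U,\qquad U\ge l_p+\gamma,\qquad L(p)\le l_p(p)-\gamma,\qquad|p|^2\le i\omega,\qquad\text{where }\gamma=(2n-i)\omega. \tag{4.3}$$

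In particular $L,U\in\mathcal C$, $|p|\le1/8$ and $\gamma\le1/8$. We start with $p=0$ and no records.

**Lemma 4.2.** Suppose that (4.3) holds with $i<n$. For every call $q$ and every number $V$, there is a move that preserves (4.3) and after which $\min(L+q)\ge V$ or $\min(U+q)\le V$.

*Proof.* (i) Project $p$, the recorded gradients and the recorded points $x$ on $E_1$ and on $E_2$. Let $H$ be the span of these projections, and let $\Pi$ be the projection on $H^\perp$. Each $H\cap E_j$ has dimension at most $2n-1$. Define

$$\tilde L(\xi)=(L-l_p)(p+\xi),\quad\tilde U(\xi)=(U-l_p)(p+\xi),\quad\tilde q(\xi)=(q+l_p)(p+\xi)-V .$$

We claim that

$$\tilde L(w)\le-\gamma\ \text{ for }w\in H^\perp,\ |w|\le\tfrac18;\qquad\tilde U(\xi)\ge\gamma+\tfrac18|\Pi\xi|\ \text{ for all }\xi. \tag{4.4}$$

The records satisfy these inequalities by (4.3) and orthogonality. For $L_0$ and $U_0$ they follow from $L_0(p+w)\le-1/4$ and $U_0(x)\ge(1+|x|)/4$. The bound on $\tilde U$ is convex in $\xi$, so (4.4) follows.

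Put $\gamma'=\gamma-\omega/2$. For $w\in H^\perp$ we have $(l_{p+w}-l_p)(p+\xi)=|w|^2/2-\langle w,\xi\rangle$. So by (4.4), replacing $p$ by $p+w$ with $|w|\le r$ gives (4.3) for $i+1$. It remains true if we also add one of the following records, written in the shifted coordinates:

- a pair $(\xi,t)$ with $\tilde L(\xi)\le t\le-\tilde q(\xi)$ and $t+\langle w,\xi\rangle\ge\gamma'$;
- an affine function $l$ with $-\tilde q\le l\le\tilde U$ and $l(w)\le-\gamma'$.

Either record proves the lemma. Suppose that neither exists for any such $w$. In particular,

$$\tilde L(\xi)\le t\le-\tilde q(\xi)\quad\Longrightarrow\quad t+r|\Pi\xi|<\gamma'. \tag{4.5}$$

(ii) For $\delta\in\{0,\omega/2\}$, let $Z_\delta$ be the set of triples

$$(\xi,t,s)=(w,-\gamma'-\delta,1)+\mu(u,a,1),\qquad w\in H^\perp,\ |w|\le\tfrac18,\ \mu\ge0,\ a\ge\tilde U(u),$$

that satisfy $t+s\tilde q(\xi/s)\le0$. This set is convex. By (4.4) and $L\le U$, the pair $(\xi/s,t/s)$ lies in the epigraph of $\tilde L$. Applying (4.5) to it and using (4.4), we get

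$$\mu\omega/2+\mu|\Pi u|/8+r|\Pi\xi|<2\gamma'+\delta\le4n\omega .$$

Consequently, on $Z_\delta$,

$$1\le s\le9n,\qquad|\Pi\xi-w|\le r/4,\qquad|\Pi\xi|<4nr. \tag{4.6}$$

The set $Z_0$ is bounded, because $-\gamma'\le t/s<\gamma'$ on it and $\tilde L$ is coercive.

Let $w\in H^\perp$ with $|w|\le r$. The convex hull of $(w,-\gamma')$ and the epigraph of $\tilde U$ meets $\{(\xi,t):t<-\tilde q(\xi)\}$, since otherwise separation would give an affine record. By (4.5), a common point puts positive weight on $(w,-\gamma')$. So $Z_0$ contains a triple with this $w$.

By (4.6), the convex set $\{\Pi\xi:(\xi,t,s)\in Z_0\}$ therefore has support function at least $3r/4$ on the unit sphere of $H^\perp$. Thus

$$\text{each }v\in H^\perp\text{ with }|v|\le r/2\text{ equals }\Pi\xi\text{ for some triple in }Z_0. \tag{4.7}$$

(iii) We show that the weight $\rho$ is small. Choose a unit vector $e\in E_1\cap H^\perp$ and triples in $Z_0$ with $\Pi\xi^\pm=\pm re/2$. The points $\xi^\pm/s^\pm$ differ by at least $r/(9n)$ in the direction $e$. At their midpoint, $\tilde q$ is therefore below the average of its two values by at least $\rho\kappa^2\omega/(648n^2)$.

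So the midpoint of the pairs $(\xi^\pm/s^\pm,t^\pm/s^\pm)$, raised by this amount, still satisfies the premise of (4.5). Its height before raising is at least $-\gamma'$. Hence $\rho\kappa^2\omega/(648n^2)<2\gamma'\le4n\omega$, which gives

$$\rho\le1/(256n^2). \tag{4.8}$$

(iv) Write $\tilde q$ in the form (4.2). Let $E=E_2\cap H^\perp$, of dimension $d\ge N-4n+1$, and let $Gv=(\langle g^j,v\rangle)_j$ for $v\in E$. Let $W$ be spanned by $\mathbf 1$, $(a_j)_j$ and the vectors $(\langle g^j,\xi\rangle)_j$ with $\xi\in E^\perp$. Then $\dim W\le4n+1$. Let $\Sigma$ consist of the nonnegative vectors with components

$$\sigma_j=-\chi-sa_j-\langle g^j,\xi\rangle,\qquad\text{where }(\xi,t,s)\in Z_0,\quad\chi\ge t+\frac{\rho|D\xi|^2}{2s}-\frac\omega4 .$$

This set is convex and bounded. For each triple in $Z_0$, the least admissible $\chi$ gives $\sigma\ge(\omega/4)\mathbf 1$. By (4.7), property (b) of Lemma 4.1 holds with $r_0=r/2$.

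We verify (a) with $\Gamma=16n$. Suppose that $Gv\le\sigma\in\Sigma$ and $|v|\ge8nr$. Since $\sigma\ge0$, we may shorten $v$ so that $|v|=8nr$. By (4.6) and (4.8),

$$\frac\rho{2s}\big(|D(\xi+v)|^2-|D\xi|^2\big)=\frac\rho{2s}\big(2\langle\Pi\xi,v\rangle+|v|^2\big)\le\frac\omega4 .$$

Together with $Gv\le\sigma$, this gives $t-\omega/2+s\tilde q((\xi+v)/s)\le0$. Also $|w+v|\le13nr\le1/8$. So $(\xi+v,t-\omega/2,s)\in Z_{\omega/2}$. By (4.6), both $|\Pi\xi+v|$ and $|\Pi\xi|$ are less than $4nr$, contradicting $|v|=8nr$.

Lemma 4.1 now yields

$$N-4n<K\le17n(K-N+9n),\qquad N-4n<7000\,n^3\ln2K .$$

But $n\le\tau/100\le N/100$. If $\tau$ equals the first, second or third term of (1.3), then respectively the first, second or third of these inequalities is false. ∎

The preceding lemma only locates the optimal value of a call relative to $V$. Bisection and an averaging step turn this into an exact answer. Put $B_0=\lceil\log_2\omega^{-2}\rceil$.

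**Lemma 4.3.** If at least $B_0+1$ moves remain, then any call can be answered in $B_0+1$ moves. The answer is valid for every convex function between the resulting $L$ and $U$.

*Proof.* Let $V_L=\min(L+q)$ and $V_U=\min(U+q)$. Since $0\le U-L\le1$, we have $0\le V_U-V_L\le1$. Apply Lemma 4.2 $B_0$ times, each time with $V=(V_L+V_U)/2$. Then $V_U-V_L\le\omega^2$.

Let $(x,\psi(x),g)$ be an answer for the function $\psi=(1-\omega)L+\omega U$. Record the pair $(x,\psi(x))$ and the affine function $l=\psi(x)+\langle g,\cdot-x\rangle$. The new bounds enclose $\psi$, and they force this answer to be valid.

In terms of the bounds just before these two records, $l(p)\le\psi(p)\le L(p)+\omega$. Moreover,

$$V_L+\omega(U-L)(x)\le(\psi+q)(x)\le V_U,$$

so $\psi(x)\ge U(x)-\omega$. Hence (4.3) holds for the next $i$, with the same $p$. ∎

We can thus answer $T_0=\lfloor n/(B_0+1)\rfloor$ calls. We then repeat the construction inside a ball of radius $\theta=\omega/4$.

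**Lemma 4.4.** Let $J\ge0$ be an integer. For every deterministic method making at most $JT_0$ calls (4.2), there are $\varphi\in\mathcal C$ and valid answers for which its output $\hat x$ satisfies

$$(f+\varphi)(\hat x)\ge\min(f+\varphi)+\theta^{2J+2}.$$

*Proof.* (i) Suppose that the first three relations of (4.3) hold with $\gamma\ge\omega$ and $|p|\le1/8$. Let $\Psi(\xi)=|\xi|^2/2$ for $|\xi|\le2\theta$, and $\Psi(\xi)=2\theta|\xi|-2\theta^2$ otherwise. Put

$$\psi=\max\{L,\ l_p+\Psi(\cdot-p)\}.$$

On the unit ball $\Psi(x-p)\le4\theta\le\gamma$, and outside it $l_p(x)+\Psi(x-p)\le|x|^2/2$. Thus $L\le\psi\le U$. Since $L-l_p$ is 2-Lipschitz on the unit ball,

$$\psi(x)=l_p(x)+\tfrac12|x-p|^2,\qquad(f+\psi)(x)=|x-p|^2\qquad\text{for }|x-p|\le2\theta. \tag{4.9}$$

For $J=0$, apply this with no records and $p=\pm e/8$, where $|e|=1$. The two balls in (4.9) are disjoint, so by convexity $\hat x$ has error at least $4\theta^2$ for one of the two functions.

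(ii) For $J\ge1$, answer the first $T_0$ calls by Lemma 4.3 and form $\psi$. Given $\varphi'\in\mathcal C$, define

$$\varphi(p+\theta z)=l_p(p+\theta z)+\theta^2\varphi'(z)\quad\text{for }|z|\le2,$$

and $\varphi=\psi$ elsewhere. Then $\varphi=\psi$ wherever $|z|\ge1$, so $\varphi$ is locally convex and hence convex. For $|z|\le1$ we have $|\varphi-l_p|\le\theta^2/2$, $L\le l_p-\omega/2$ and $U\ge l_p+\omega$. So $L\le\varphi\le U$, and the earlier answers remain valid.

For each later call $q$, select a minimizer of $\psi+q$. If it lies farther than $\theta$ from $p$, answer according to $\psi$. This is valid for every $\varphi'$.

Otherwise pass the call $q'(z)=\theta^{-2}(q+l_p)(p+\theta z)$ to $\varphi'$. By (4.9), the unique minimizer of $q'+|z|^2/2$ lies in the unit ball. Hence so does every minimizer of $q'+\varphi'$. An answer $(z,\varphi'(z),g')$ therefore gives a valid answer for $\varphi$, with point $p+\theta z$ and subgradient $-p+\theta g'$.

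This defines a deterministic method for $\varphi'$ with at most $(J-1)T_0$ calls and output $\hat z=(\hat x-p)/\theta$. Choose $\varphi'$ and its answers by induction. For $|z|\le2$,

$$(f+\varphi)(p+\theta z)=\theta^2(f+\varphi')(z),$$

and $f+\varphi'$ attains its minimum in the unit ball. So the claim follows if $|\hat z|\le2$. If $|\hat z|>2$, the error is at least $3\theta^2$ by convexity, since $f+\varphi$ equals $\theta^2$ for $|z|=1$ and $4\theta^2$ for $|z|=2$. ∎

**Theorem 4.5.** There are absolute constants $c_0,C>0$ such that the following holds whenever $\tau\ge C$ and $0<\varepsilon\le N^{-C}$. Let $f(x)=\frac12|D^{-1}x|^2$. Suppose that a deterministic method finds an $\varepsilon$-solution of every problem (1.1) with this $f$, using at most $T$ calls (1.2) with at most $K$ cuts each. Then

$$T\ge c_0\,\frac{\tau}{\ln^2\tau}\,\ln\frac1\varepsilon .$$

This remains true for problems with $M=1$ and at most $2N+T+2$ constraints.

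*Proof.* We first stay in the coordinates of (4.2), and suppose $T\le JT_0$. Restrict $x$ to the cube $X=[-2,2]^N$. Treat the calls as in part (ii) of the preceding proof, with $0$ and $1$ in place of $p$ and $\theta$, and with $\psi$ equal to $|x|^2/2$ on $X$ and $+\infty$ elsewhere. This shows that Lemma 4.4 also holds on $X$.

Replace the resulting $\varphi$ by the maximum of the supporting affine functions used in the answers and one more at $\hat x$. This preserves the answers and the value at $\hat x$, and does not increase the minimum. The new function is the value function of a linear program in one variable $y$. Its constraints require that $y$ be at least each of these affine functions, that $y\le2N$, and that $x\in X$.

Now pass to the variables $Dx/(2\kappa\sqrt N)$ and divide the objective by $4\kappa^2N$. We obtain a problem (1.1) with the stated $f$, and the calls (4.2) correspond to (1.2). The error is at least $\theta^{2J+2}/(4\kappa^2N)$.

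Take $J=\lfloor\ln(1/\varepsilon)/(4\ln(1/\theta))\rfloor$. Both $\kappa$ and $1/\theta$ are polynomial in $n\le N$. So for large $C$ we have $J\ge1$ and $T_0\ge1$, and the error exceeds $\varepsilon$. Hence a successful method has $T>JT_0$. It remains to note that $T_0=\Omega(\tau/\ln\tau)$ and $J=\Omega(\ln(1/\varepsilon)/\ln\tau)$. ∎

The theorem covers Kiwiel's method under any deterministic rules for its cuts, centres and weights. Indeed, the hard problems have a known feasible point, and valid multipliers for the cuts can be computed from an answer.

**Corollary 4.6.** Let $N$ be large, $K\le N/2$ and $\varepsilon\le N^{-C}$. The least worst-case number of calls of a deterministic method for (1.1) is $\Omega(N\ln(1/\varepsilon)/\ln^2N)$ and $O(N\ln(1/\varepsilon))$.

*Proof.* The lower bound is Theorem 4.5. The upper bound is classical (cf. [NY1], [NOR1]), and we recall the argument. By (3.5) and the minimax theorem, $F^*$ is the maximum over the unit ball of the concave 2-Lipschitz function

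$$\Theta(u)=\min_x\{\varphi(x)+\langle u,x\rangle\}-f^\circ(u).$$

One call with $K=1$ and $\rho=0$ gives its value and a supergradient. The centre-of-gravity method therefore finds its maximum to within $\varepsilon$ in $O(N\ln(1/\varepsilon))$ calls.

Let $\check\varphi\ge\varphi$ be the greatest convex function taking the returned values at the returned points. The same run is valid for $\check\varphi$, so $\min(\check\varphi+f)\le F^*+\varepsilon$. A minimizer of the known function $\check\varphi+f$ is an $\varepsilon$-solution. ∎

## 5. Conclusions

With subproblems of Kiwiel's form and size, the number of solver calls at high accuracy can be reduced to the interior-point order $\sqrt N\ln(N/\varepsilon)$, up to a logarithmic factor, without a variable metric. For quadratic $f$, $N+1$ random cuts give a polylogarithmic count, which no deterministic choice of polynomially many cuts can achieve.

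These results count calls, not arithmetic operations. The method for quadratic $f$ needs only a matrix factorization and random rotations between calls. The method for general $f$ needs derivatives of an integral, and we make no claim about their cost. The lower bound treats the solver as a black box that may return any primal-dual solution.

We have not shown that Theorem 4.5 is sharp for $K\ge N$, and we have proved no lower bound for randomized methods. In particular, we do not know whether Theorem 3.5 requires nearly $N$ cuts.

## References

[ALMT1] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, "Living on the edge: phase transitions in convex programs with random data", Information and Inference 3 (2014) 224-294.

[BE1] S. Bubeck and R. Eldan, "The entropic barrier: exponential families, log-concave geometry, and self-concordance", Mathematics of Operations Research 44 (2019) 264-276.

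[BN1] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone", Mathematics of Operations Research 26 (2001) 193-205.

[C1] S. Chewi, "The entropic barrier is n-self-concordant", arXiv:2112.10947, 2021.

[DG1] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method", arXiv:2105.07874, 2021.

[FLM1] T. Figiel, J. Lindenstrauss and V.D. Milman, "The dimension of almost spherical sections of convex bodies", Acta Mathematica 139 (1977) 53-94.

[G1] D. Garber, "Complexities of weak proximal oracle methods for composite convex optimization", arXiv:2609.24423, 2026.

[G2] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $R^n$", in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1317, Springer, Berlin, 1988, pp. 84-106.

[K1] K.C. Kiwiel, "A descent algorithm for large-scale linearly constrained convex nonsmooth minimization", CP-84-15, International Institute for Applied Systems Analysis, Laxenburg, 1984.

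[K2] K.C. Kiwiel, "Efficiency of proximal bundle methods", Journal of Optimization Theory and Applications 104 (2000) 589-603.

[K3] B.S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions" (in Russian), Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya 41 (1977) 334-351.

[L1] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle", arXiv:1309.5550, 2013.

[N1] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[NN1] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[NOR1] A. Nemirovski, S. Onn and U.G. Rothblum, "Accuracy certificates for computational problems with convex structure", Mathematics of Operations Research 35 (2010) 52-78.

[NY1] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

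[TKC1] Q. Tran-Dinh, A. Kyrillidis and V. Cevher, "A single-phase, proximal path-following framework", arXiv:1603.01681, 2016.

[WS1] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", arXiv:1605.08003, 2016.
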